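\documentclass[11pt]{article}
\usepackage[tbtags]{amsmath}
\usepackage{amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Problem}{Problem}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\ran}{ran}
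\DeclareMathOperator*{\esssup}{ess\,sup}
\title{\bf Solvability of Backward Linear-Quadratic Mean Field Games and Teams with Correlated Noises}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad We consider $N$ agents whose states solve linear backward stochastic differential equations with deterministic coefficients, and whose quadratic costs are coupled through the state average. Each agent observes only its own Brownian motion, and these motions may have arbitrary constant correlations. The control weight is uniformly positive; the other weights may be indefinite. Suppose that each cost is convex in the agent's own control, which is necessary for an equilibrium. We prove that a decentralized Nash equilibrium exists for all terminal states if and only if a chain of matrix differential equations, with one level for each Wiener chaos, has a nonsingular solution and one determinant is nonzero. The equilibrium is then unique and explicit. If only the determinant condition fails, all equilibria are obtained from a finite linear system. If the chain has no nonsingular solution, the terminal states admitting an equilibrium form a meagre set of infinite codimension. We also give a feedback form under a monotonicity condition, and a corresponding criterion for teams. These results extend those of Si and Shi for independent noises and correct their existence statement for the game.

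\vspace{2mm}
\noindent{\bf Keywords:}\quad Mean field game, mean field team, backward stochastic differential equation, finite population, correlated noises, Wiener chaos

\vspace{2mm}
\noindent{\bf Mathematics Subject Classification:}\quad 93E20, 60H10, 49N10, 49N80, 91A23

\section{Introduction}

Mean field games \cite{HMC,LL} and mean field teams \cite{HCM} describe many agents who interact through an average. The usual theory lets the number $N$ of agents grow and produces decentralized strategies that are approximately optimal. For forward linear-quadratic (LQ) models with independent noises, Wang, Zhang, Fu and Liang \cite{WZFL} found exact decentralized equilibria for fixed $N$. Their construction assumes that a nonsymmetric Riccati equation is solvable.

When the terminal state is prescribed, as in hedging, the dynamics are a backward stochastic differential equation (BSDE) \cite{PP}. LQ control of BSDEs was solved by Lim and Zhou \cite{LZ}. See \cite{LSX} for mean field terms and \cite{SWX,WZ} for indefinite weights. Backward large-population problems are studied in \cite{DHW,FHW,HWW,SSdirect}, and backward games with asymmetric information in \cite{WXX}.

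The closest work is that of Si and Shi \cite{SS}. They treat $N$ backward agents with independent scalar noises, identically distributed terminal states and nonnegative weights. Their Theorem 3.2 states that four Riccati equations are solvable and yield an exact equilibrium in feedback form. Their Theorem 4.2 does the same for teams, under two additional matrix inequalities. Independence is central to the argument, because it makes one agent's estimate of another agent's state a plain expectation. Moreover, the statement for the game needs a further hypothesis. Section 5 gives data that satisfy all its assumptions and admit no equilibrium.

We remove independence and determine exactly when the problems are solvable for all terminal states. Throughout, the coefficients are deterministic, the correlations are constant and the control weight is uniformly positive. The contributions are the following.
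\begin{itemize}
\item Theorem \ref{main} is a necessary and sufficient condition, stated through ordinary differential equations, for a decentralized Nash equilibrium to exist for all terminal states. It holds for every $N$, for arbitrarily correlated multidimensional noises, and with no sign condition on the state weights. It shows that existence for all terminal states forces uniqueness.
\item The same theorem describes how solvability fails when each agent's cost is convex. Either the obstruction has finite dimension and we find all equilibria, or it has infinite dimension. For nonnegative weights and weak correlation, in particular in the setting of \cite{SS}, the obstruction always has finite dimension (Proposition \ref{weak}). Stronger correlation can destroy the equilibrium on all long horizons (Section 5).
\item Our formula for the equilibrium stays valid in cases where the Riccati equations blow up. Under a monotonicity condition they do not blow up, and we obtain a feedback form for every correlation structure (Theorem \ref{feedback}).
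\item Theorem \ref{team} is the criterion for teams. For nonnegative weights it always holds, so the two additional inequalities of \cite{SS} are not needed.
\end{itemize}

Several tools are borrowed. The linearization of Riccati equations is classical \cite{Reid}. Yong \cite{Yong} studied linear forward-backward equations with constant matrix coefficients as controllability problems, and obtained determinant conditions. The two-step feedback construction comes from \cite{LZ}, and the operator description of convexity from \cite{SWX}. Equations with operator coefficients are treated in \cite{WYY}. Chaos expansions are a standard way to solve linear stochastic equations \cite{LR}, and in games with Gaussian data they have been used to show that the orders above one vanish \cite{ZZY}. Other forward models with hidden common noise or private signals appear in \cite{Bab,LNWY}. In our problem all chaos orders occur, neighbouring orders are coupled, and the equilibrium equations are in general neither symmetric nor monotone. The main new step is the proof of necessity in this situation, Proposition \ref{necessity}.

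Section 2 states the problems and fixes the chaos notation. Section 3 solves the game and Section 4 the team problem. Section 5 contains examples, and Section 6 concludes.

\section{Problem formulation}

Fix $T>0$ and $N\geqslant2$. We write $|\cdot|$ for the Euclidean norm and the operator norm of a matrix, and $|y|_Q^2=\ip{Qy}{y}$. The $L^2$ norm of a random variable or a process is $\|\cdot\|$. A square matrix $M$ is \emph{monotone} if $M+M^\top\geqslant0$. For $z=\sum_i z^i\otimes e_i\in\R^l\otimes\R^d=\R^{ld}$ and a $d$-dimensional Brownian motion $W$, we put $z\,dW=\sum_i z^i\,dW^i$. The constant $c$ may change from line to line.

Let $(W_1,\dots,W_N)$ be a possibly degenerate Brownian motion in $\R^{Nd}$ with
$$\E[W_k(t)W_j(t)^\top]=t\rho_{kj},\qquad \rho_{kk}=I_d .$$
Let $\{\F^k_t\}$ be the augmented filtration of $W_k$. The setting of \cite{SS} is $d=1$ and $\rho_{kj}=0$ for $k\ne j$. The choice $W_k=\sqrt\rho\,\widetilde W_0+\sqrt{1-\rho}\,\widetilde W_k$, with independent $\widetilde W_j$ and $0<\rho<1$, describes a common noise that no agent observes. The choice $d=2$, $\rho_{kj}=\operatorname{diag}(1,0)$ describes an observed common noise.

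Agent $k$ chooses $u_k$ in the space $\mathcal U_k^{ad}$ of square-integrable $\F^k_t$-progressive processes with values in $\R^r$. For a terminal state $\xi_k\in L^2_{\F^k_T}(\Omega;\R^n)$, its state solves
\begin{equation}\label{state}
dx_k=(Ax_k+Bu_k+Cz_k+f)\,dt+z_k\,dW_k,\qquad x_k(T)=\xi_k .
\end{equation}
With $x^{(N)}=\frac1N\sum_jx_j$, its cost is
\begin{equation}\label{cost}
\begin{aligned}
\mathcal J_k(u_k;u_{-k})={}&\frac12\E\int_0^T\Big(|x_k-\Gamma_1x^{(N)}-\eta_1|_Q^2+|u_k|_R^2+|z_k|_H^2\Big)dt\\
&+\frac12|x_k(0)-\Gamma_0x^{(N)}(0)-\eta_0|_G^2 .
\end{aligned}
\end{equation}

\begin{Problem}[PG]
Find $u^*\in\prod_k\mathcal U_k^{ad}$ such that, for each $k$, $u_k^*$ minimizes $\mathcal J_k(\cdot\,;u^*_{-k})$ over $\mathcal U_k^{ad}$.
\end{Problem}
\begin{Problem}[PS]
Find a minimizer of $\mathcal J_{soc}=\sum_k\mathcal J_k$ over $\prod_k\mathcal U_k^{ad}$.
\end{Problem}

The following assumption is in force throughout.
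\begin{Assumption}\label{A}
$A,B,C,\Gamma_1,Q,H,R$ are bounded measurable deterministic matrix functions of suitable sizes, $f,\eta_1\in L^2(0,T;\R^n)$, and $\Gamma_0,G,\eta_0$ are constant. The weights $Q,H,R,G$ are symmetric, and $R\geqslant\epsilon I$ for some $\epsilon>0$.
\end{Assumption}

It is convenient to put all agents on one Wiener space. Let $W$ be a standard $d$-dimensional Brownian motion with augmented filtration $\{\F_t\}$. Every $\F_T^k$-measurable variable is a functional $F(W_k)$, and we identify it with $F(W)$. This preserves norms, adaptedness and equation \eqref{state}. We then stack the agents, writing $x=(x_1,\dots,x_N)$, and likewise $z,u,\xi$. Agent $k$ implements a stacked control by evaluating its $k$th block at $W=W_k$. Thus every square-integrable $\F_t$-progressive $u$ is a decentralized strategy.

Define iterated integrals over $\{0<t_1<\dots<t_m<T\}$ by
$$\cI_0(h)=h,\qquad \cI_{m+1}(h)=\int_0^T\cI_m(h(\cdot,t))\,dW(t).$$
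An $\R^l$-valued integral of order $m$ has an $\R^{ld^m}$-valued kernel, and the integrand above is $\R^{ld}$-valued. By the Wiener--It\^o theorem \cite[Section 1.1]{Nualart}, every $F\in L^2_{\F_T}(\Omega;\R^l)$ has a unique expansion $F=\sum_m\cI_m(F_m)$, and $\|F\|^2=\sum_m\int|F_m|^2$.

A \emph{multiplier} is a sequence $M=(M_m)_{m\geqslant0}$ of $l'd^m\times ld^m$ matrices with $\sup_m|M_m|<\infty$. It acts by
$$MF=\sum_m\cI_m(M_mF_m).$$
This operator is bounded and preserves $\F_t$-measurability. Products, transposes and inverses are taken level by level. An ordinary matrix $M$ is the multiplier $M_m=M\otimes I_{d^m}$. The \emph{shift} $M^+=(M_{m+1})_{m\geqslant0}$ acts on $\R^{ld}$-valued variables, and $M\int z\,dW=\int M^+z\,dW$.

For $s>0$ and a constant kernel $h$, put $\cI_m^s(h)=\sqrt{m!/s^m}\,\cI_m(h1_{\{t_m<s\}})$, with $\cI_0^s(h)=h$. This variable is $\F_s$-measurable, has norm $|h|$, and satisfies $M\cI_m^s(h)=\cI_m^s(M_mh)$.

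Linear SDEs and BSDEs whose coefficients are uniformly bounded measurable multipliers have unique solutions, with the usual $L^2$ estimates. Indeed, the standard proofs use only mean-square Lipschitz bounds.

Part (ii) of the next lemma is a form of Mehler's formula.

\begin{Lemma}\label{chaos}
(i) Let $M(t)$ be multipliers whose levels are Lipschitz in $t$, uniformly in $m$. If $dy=b\,dt+\sigma\,dW$ with square-integrable data, then
$$d(My)=(\dot My+Mb)\,dt+M^+\sigma\,dW .$$
(ii) For a matrix $\bQ=(\bQ^{kj})_{k,j=1}^N$ with $n\times n$ blocks, define
\begin{equation}\label{lift}
\cQ_m=\big(\bQ^{kj}\otimes\rho_{kj}^{\otimes m}\big)_{k,j=1}^N,\qquad \cQ_0=\bQ .
\end{equation}
Then $|\cQ_m|\leqslant|\bQ|$, and every $\cQ_m$ is monotone if $\bQ$ is. For $y,y'\in L^2_{\F_T}(\Omega;\R^{Nn})$,
\begin{equation}\label{mehler}
\sum_{k,j}\E\ip{y_k(W_k)}{\bQ^{kj}y'_j(W_j)}=\E\ip{y}{\cQ y'} .
\end{equation}
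\end{Lemma}
\begin{proof}
(i) For $m\geqslant1$ and $t>t_m$, the kernel of $y(t)$ is
$$y_m(t;t_1,\dots,t_m)=\sigma_{m-1}(t_m;t_1,\dots,t_{m-1})+\int_{t_m}^tb_m(s;t_1,\dots,t_m)\,ds .$$
Also $\dot y_0=b_0$. Apply the ordinary product rule to $M_m(t)y_m(t;\cdot)$ and sum over $m$.

(ii) We have $\E\ip{\int z\,dW_k}{\int z'dW_j}=\E\int\ip{z}{(I\otimes\rho_{kj})z'}dt$. By iteration, integrals of different orders against $W_k$ and $W_j$ are orthogonal, and \eqref{mehler} holds for finite expansions. The map $y\mapsto(y_k(W_k))_k$ is an isometry. Taking $y,y'$ of order $m$ therefore gives the norm bound and the monotonicity. The general case of \eqref{mehler} follows by continuity.
\end{proof}

\section{Mean field game problem}

\subsection{Nash equilibrium strategies}

Put $\bA=I_N\otimes A$, and define $\bB,\bC,\bH,\bR$ in the same way. Let $\bS=\bB\bR^{-1}\bB^\top$ and $\bff=\mathbf 1\otimes f$, where $\mathbf 1=(1,\dots,1)^\top\in\R^N$. Set
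\begin{equation}\label{gamedata}
\begin{aligned}
\widetilde Q&=\Big(I-\frac{\Gamma_1}N\Big)^{\!\top}Q,&\quad \bQ^{kj}&=\widetilde Q\Big(\delta_{kj}I-\frac{\Gamma_1}N\Big),&\quad g&=\mathbf 1\otimes\widetilde Q\eta_1,\\
\widetilde G&=\Big(I-\frac{\Gamma_0}N\Big)^{\!\top}G,& \bG^{kj}&=\widetilde G\Big(\delta_{kj}I-\frac{\Gamma_0}N\Big),& g_0&=\mathbf 1\otimes\widetilde G\eta_0 .
\end{aligned}
\end{equation}
Let $\cQ$ be given by \eqref{lift}, and write $\widehat Q=\bQ^{kk}$, $\widehat G=\bG^{kk}$. For a single or stacked control $v$, let $(x^v,z^v)$ be the corresponding state when $f=0$ and the terminal state is zero. Convexity of $\mathcal J_k$ in $u_k$ means
\begin{equation}\label{convex}
\mathcal J^0(v):=\E\int_0^T\big(|x^v|^2_{\widehat Q}+|v|_R^2+|z^v|_H^2\big)dt+|x^v(0)|_{\widehat G}^2\geqslant0\quad\text{for all }v\in\mathcal U_k^{ad}.
\end{equation}

We begin with the variational characterization, which extends \cite[Theorem 3.1]{SS}.

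\begin{Theorem}\label{hamilton}
A strategy $u^*$ solves (PG) if and only if \eqref{convex} holds and $u^*=-\bR^{-1}\bB^\top p$ for a square-integrable adapted solution $(x,z,p)$ of
\begin{equation}\label{H}
\left\{\begin{aligned}
dx&=(\bA x-\bS p+\bC z+\bff)\,dt+z\,dW,& x(T)&=\xi,\\
dp&=-(\bA^\top p+\cQ x-g)\,dt-(\bC^\top p+\bH z)\,dW,\quad& p(0)&=g_0-\bG x(0).
\end{aligned}\right.
\end{equation}
Different solutions of \eqref{H} give different strategies.
\end{Theorem}
\begin{proof}
A strategy $u$ determines its state $(x,z)$, and then a process $p$ through the second line of \eqref{H}. This proves the last claim. It\^o's formula for $\ip{x^v}{p}$ gives
\begin{equation}\label{dual}
\E\int_0^T\ip{\bB^\top p}{v}dt=\E\int_0^T\big(\ip{\cQ x-g}{x^v}+\ip{\bH z}{z^v}\big)dt+\ip{\bG x(0)-g_0}{x^v(0)} .
\end{equation}
Let $v$ have only its $k$th block nonzero. Expanding \eqref{cost} and using \eqref{mehler} and \eqref{dual}, we get
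$$\mathcal J_k(u_k+\varepsilon v_k;u_{-k})-\mathcal J_k(u_k;u_{-k})=\varepsilon\,\E\int_0^T\ip{Ru_k+B^\top p_k}{v_k}dt+\frac{\varepsilon^2}2\mathcal J^0(v_k).$$
This is nonnegative for all $\varepsilon,v_k,k$ exactly when \eqref{convex} holds and $\bR u+\bB^\top p=0$.
\end{proof}

From here to Lemma \ref{operator}, the special form of the coefficients plays no role. The state may have any dimension $l$. The matrices $\bA,\bB,\bC,\bH,\bR$ and the multiplier $\cQ$ are bounded and measurable in time, $\bH$ is symmetric, and $\bR$ is symmetric and uniformly positive. The matrix $\bG$ and the vector $g_0$ are arbitrary, and $\bff,g$ may be any square-integrable progressive processes. We denote by $\Xi$ the set of $\xi\in L^2_{\F_T}(\Omega;\R^l)$ for which \eqref{H} is solvable.

Consider the following equations for multipliers $X(t),Y(t)$:
\begin{equation}\label{chain}
\left\{\begin{aligned}
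\dot X&=\bA X-VY,& X(T)&=0,\\
\dot Y&=-\bA^\top Y-\cQ X,\quad& Y(T)&=I,
\end{aligned}\right.
\end{equation}
where
$$D=Y^++\bH X^+,\qquad \Lambda=X^+D^{-1},\qquad V=\bS+\bC\Lambda\bC^\top .$$
We call \eqref{chain} the \emph{chain}. It is a deterministic system in which level $m$ depends on level $m+1$. For $d=1$ it reads
$$\dot X_m=\bA X_m-\big[\bS+\bC X_{m+1}(Y_{m+1}+\bH X_{m+1})^{-1}\bC^\top\big]Y_m,\qquad \dot Y_m=-\bA^\top Y_m-\cQ_mX_m .$$
A solution on $[\tau,T]$ is \emph{nonsingular} if $X_m,Y_m,D_m^{-1}$ are essentially bounded there, uniformly in $m$. There is at most one nonsingular solution, by Gronwall's lemma applied to the supremum over $m$ of the difference of two solutions. The chain is \emph{regular} if it has a nonsingular solution on $[0,T]$ and the $l\times l$ matrix
$$\Theta=Y_0(0)+\bG X_0(0)$$
is invertible.

\begin{Remark}\label{closure}
Suppose $\cQ_{m+1}=\cQ_m\otimes I_d$ for all $m\geqslant m_0$. Then $(X_{m+1},Y_{m+1})_{m\geqslant m_0}$ and $(X_m\otimes I_d,Y_m\otimes I_d)_{m\geqslant m_0}$ solve the same equations, so they coincide for a nonsingular solution. The chain is then a finite system with $m_0+1$ levels. For independent noises one can take $m_0=1$.
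\end{Remark}

\begin{Proposition}\label{decouple}
Let the chain have a nonsingular solution on $[0,T]$, and let $(\varphi,\chi,\beta,\gamma)$ solve the BSDE
\begin{equation}\label{bsde}
\left\{\begin{aligned}
d\varphi&=\big[\bA\varphi-V\chi+\bC\beta-\bC\Lambda(\bH\beta+\gamma)+\bff\big]dt+\beta\,dW,\quad&\varphi(T)&=\xi,\\
d\chi&=-(\bA^\top\chi+\cQ\varphi-g)\,dt+\gamma\,dW,&\chi(T)&=0 .
\end{aligned}\right.
\end{equation}
Then the solutions of \eqref{H} are in bijection with the solutions $\theta\in\R^l$ of
\begin{equation}\label{finite}
\Theta\theta=g_0-\chi(0)-\bG\varphi(0).
\end{equation}
The solution corresponding to $\theta$ is
\begin{equation}\label{formula}
x=X\psi+\varphi,\qquad p=Y\psi+\chi,\qquad z=\beta-\Lambda(\bC^\top p+\bH\beta+\gamma),
\end{equation}
where
\begin{equation}\label{psi}
d\psi=-D^{-1}\big[\bC^\top(Y\psi+\chi)+\bH\beta+\gamma\big]dW,\qquad\psi(0)=\theta .
\end{equation}
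Moreover, $\Xi$ is a closed affine subspace of codimension $\dim\ker\Theta$.
\end{Proposition}
\begin{proof}
Let $d\psi=\sigma\,dW$ be any square-integrable martingale. Let $(x,p)$ and $(\varphi,\chi)$ be any It\^o processes related by the first two identities in \eqref{formula}, and let $z,\beta,\gamma$ be the diffusion coefficients of $x,\varphi,\chi$. By Lemma \ref{chaos}(i), $z=X^+\sigma+\beta$, and $p$ has diffusion coefficient $Y^+\sigma+\gamma$. The latter equals $-(\bC^\top p+\bH z)$ if and only if
$$D\sigma=-(\bC^\top p+\bH\beta+\gamma).$$
This is the equation in \eqref{psi}, and it gives the formula for $z$. When it holds,
$$\bA x-\bS p+\bC z=\bA x-Vp+\bC\beta-\bC\Lambda(\bH\beta+\gamma).$$
The drifts of $X\psi$ and $Y\psi$ are $(\bA X-VY)\psi$ and $-(\bA^\top Y+\cQ X)\psi$. Subtracting them, we see that $(x,p)$ has the drifts in \eqref{H} exactly when $(\varphi,\chi)$ has the drifts in \eqref{bsde}. The condition on $p(0)$ is \eqref{finite}.

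Hence each solution $\theta$ of \eqref{finite} gives a solution of \eqref{H}, from which it is recovered as $\theta=\E p(T)$. Conversely, given a solution of \eqref{H}, put $\psi(t)=\E[p(T)\,|\,\F_t]$, $\varphi=x-X\psi$ and $\chi=p-Y\psi$. Then $\varphi(T)=\xi$ and $\chi(T)=0$, so \eqref{bsde}--\eqref{psi} hold.

The map $\xi\mapsto\chi(0)+\bG\varphi(0)$ is continuous, affine and independent of $g_0$. For every $g_0$ the set $\Xi$ is nonempty: solve the two equations of \eqref{H} forward with $x(0)=0$, $z=0$, and take $\xi=x(T)$. So this map is onto modulo $\ran\Theta$, and the last claim follows from \eqref{finite}.
\end{proof}

We shall also use this computation with $\varphi=\chi=0$ on a subinterval. If the chain has a nonsingular solution on $[t,T]$ and $F\in L^2_{\F_t}(\Omega;\R^l)$, then the differential equations in \eqref{H}, with $\bff=g=0$, have a solution $(\bar x,\bar z,\bar p)$ on $[t,T]$ such that
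\begin{equation}\label{special}
\bar x(t)=X(t)F,\qquad\bar p(t)=Y(t)F,\qquad\bar x(T)=0 .
\end{equation}

The next proposition is the converse of Proposition \ref{decouple}.

\begin{Proposition}\label{necessity}
If the chain has no nonsingular solution on $[0,T]$, then $\Xi$ is a meagre affine subspace of infinite codimension.
\end{Proposition}
\begin{proof}
For $a\in\R^l$ and a square-integrable progressive $z$, solve forward
\begin{equation}\label{forward}
\left\{\begin{aligned}
dx&=(\bA x-\bS p+\bC z)\,dt+z\,dW,&x(0)&=a,\\
dp&=-(\bA^\top p+\cQ x)\,dt-(\bC^\top p+\bH z)\,dW,\quad&p(0)&=-\bG a,
\end{aligned}\right.
\end{equation}
and put $\Phi(a,z)=x(T)$. This is a bounded operator between Hilbert spaces, and $\Xi$ is a translate of its range. By the open mapping theorem, the range is meagre unless $\Phi$ is onto. It remains to construct a nonsingular solution when $\ran\Phi$ has finite codimension. Let $\Phi'$ be the operator defined in the same way from $\cQ^\top$ and $\bG^\top$.

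\medskip\noindent
\emph{Step 1. If $\ran\Phi$ has finite codimension, then $\Phi'$ is bounded below on a subspace of finite codimension.}

Let $(x,p)$ and $(x',p')$ be the solutions defining $\Phi(a,z)$ and $\Phi'(a',z')$. By It\^o's formula and the symmetry of $\bS$ and $\bH$, both $\E\ip{x(T)}{p'(T)}$ and $\E\ip{p(T)}{x'(T)}$ equal
$$-\ip{\bG a}{a'}-\E\int_0^T\big(\ip{\bS p}{p'}+\ip{\cQ x}{x'}+\ip{\bH z}{z'}\big)dt .$$
The pairs $(a',z')$ with $p'(T)\in\ran\Phi$ form a subspace of finite codimension. Take such a pair. An operator range of finite codimension is closed, so we can choose $(a,z)$ with $x(T)=p'(T)$ and $\|(a,z)\|\leqslant c\|p'(T)\|$. Then
$$\|p'(T)\|^2=\E\ip{p(T)}{x'(T)}\leqslant c\|p'(T)\|\,\|x'(T)\| .$$
Now regard the equations for $(x',p')$ as one linear BSDE. Its standard estimate gives
$$\|(a',z')\|\leqslant c\big(\|x'(T)\|+\|p'(T)\|\big)\leqslant c\|\Phi'(a',z')\| .$$

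\medskip\noindent
\emph{Step 2. If $\|(a,z)\|\leqslant c_0\|\Phi(a,z)\|$ on a subspace $\mathcal Z$ of finite codimension, then the chain has a nonsingular solution on $[0,T]$.}

Suppose it has one on $[\tau,T]$, where $0<\tau\leqslant T$. This is trivially so for $\tau=T$. We extend it by a step whose length does not depend on $\tau$. All constants below depend only on $c_0$, $T$ and the bounds of the coefficients of \eqref{forward}.

Fix $\delta\in(0,1]$, $t\in[\tau,T]$, $m\geqslant0$ and $h\in\R^{ld^{m+1}}$. Put
$$w=X_{m+1}(t)h,\qquad D_m(t,s)=Y_{m+1}(t)+\bH_m(s)X_{m+1}(t).$$
Let $U\subset[t-\delta,t]\cap(0,T]$ have positive measure, and let $\alpha\in L^2(U;\R)$, extended by zero. Take the solution \eqref{special} with $F=\int_0^t\alpha(s)\cI_m^s(h)\,dW(s)$, and define
$$z(s)=\alpha(s)\cI_m^s(w)\quad(s\leqslant t),\qquad z(s)=\bar z(s)\quad(s>t).$$
The process $z$ depends linearly on $\alpha$, and $L^2(U;\R)$ has infinite dimension. We may therefore choose $\alpha$ of norm one with $(0,z)\in\mathcal Z$. By construction, $\E\int_0^t|z|^2ds=|w|^2$ and
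\begin{equation}\label{match}
\bar x(t)=\int_0^tz\,dW,\qquad\bar p(t)+\int_0^t\bH z\,dW=\int_0^t\alpha(s)\cI_m^s\big(D_m(t,s)h\big)\,dW(s).
\end{equation}

Let $(x,p)$ solve \eqref{forward} for $(0,z)$. It vanishes before time $t-\delta$, and $\|x(s)\|+\|p(s)\|\leqslant c|w|$ for $s\leqslant t$. The Cauchy--Schwarz inequality and the It\^o isometry give
$$\Big\|x(t)-\int_0^tz\,dW\Big\|+\Big\|p(t)+\int_0^t\bH z\,dW\Big\|\leqslant c\sqrt\delta\,|w| .$$
On $[t,T]$ the difference $(x-\bar x,p-\bar p)$ solves the equations in \eqref{forward} with $z=0$. Since $\bar x(T)=0$, we get $\|x(T)\|\leqslant c\|x(t)-\bar x(t)\|+c\|p(t)-\bar p(t)\|$. With \eqref{match}, this yields
$$|w|\leqslant\|z\|\leqslant c_0\|x(T)\|\leqslant c_1\Big(\sqrt\delta\,|w|+\esssup_{s\in U}|D_m(t,s)h|\Big),$$
where $c_1$ does not depend on $\delta$. Fix $\delta$ with $c_1\sqrt\delta\leqslant\frac12$. As $U$ was arbitrary,
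\begin{equation}\label{key}
|X_{m+1}(t)h|\leqslant2c_1|D_m(t,s)h|\qquad\text{for a.e. }s\in[t-\delta,t]\cap[0,T].
\end{equation}

One null set serves for all $m$, all rational $h$ (hence all $h$), and all $t\in\{\tau\}\cup(\mathbb Q\cap[\tau,T])$. Letting $t\downarrow s$ gives $|\Lambda_m(s)|\leqslant2c_1$ for a.e.\ $s\in(\tau,T)$. Each level of \eqref{chain} is thus a linear equation whose coefficients are bounded independently of $m$ and $\tau$. Gronwall's lemma in both time directions gives, at every level,
\begin{equation}\label{frame}
c_2^{-1}|h|\leqslant|X_m(t)h|+|Y_m(t)h|\leqslant c_2|h|,\qquad t\in[\tau,T].
\end{equation}
Combine this with \eqref{key} at $t=\tau$ and the identity $Y_{m+1}(\tau)=D_m(\tau,s)-\bH_m(s)X_{m+1}(\tau)$. We obtain
$$|h|\leqslant c_3|D_m(\tau,s)h|\qquad\text{for a.e. }s\in[\tau-\delta,\tau]\cap[0,T].$$
The matrices $D_m(\tau,s)$ are square, so they have inverses bounded by $c_3$.

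In the norm $\sup_m|\cdot|$, take the ball about $(X(\tau),Y(\tau))$ of radius $[2c_3(1+\sup|\bH|)]^{-1}$ in each component. On this ball, and for these $s$, we have $|D_m^{-1}|\leqslant2c_3$. Hence the right side of \eqref{chain} is bounded and Lipschitz there, with constants independent of $\tau$. Picard iteration extends the nonsingular solution to $[\max(\tau-\delta',0),T]$, with $\delta'>0$ independent of $\tau$. Finitely many extensions reach $0$.

\medskip\noindent
\emph{Step 3.} Let $\ran\Phi$ have finite codimension. By Step 1, and Step 2 applied to $\Phi'$, the chain built from $\cQ^\top$ has a nonsingular solution on $[0,T]$. By Proposition \ref{decouple}, $\ran\Phi'$ has finite codimension. Steps 1 and 2, with $\Phi$ and $\Phi'$ exchanged, now give a nonsingular solution of the original chain.
\end{proof}

The two propositions show that
\begin{equation}\label{equiv}
\Phi\text{ is onto}\iff\text{the chain is regular}\iff\Phi\text{ is bijective}.
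\end{equation}
They also decide convexity. Define a bounded operator $\cK$ on the space of controls by
$$\E\int_0^T\ip{\cK u}{v}dt=\E\int_0^T\big(\ip{\cQ x^u}{x^v}+\ip{\bH z^u}{z^v}\big)dt+\ip{\bG x^u(0)}{x^v(0)} .$$
By the \emph{$\lambda$-chain} we mean \eqref{chain} with $\lambda\bS$ in place of $\bS$.

\begin{Lemma}\label{operator}
If $\bR+\cK$ is invertible, the chain is regular. If $\cQ$ and $\bG$ are symmetric, the converse holds, and $\bR+\cK\geqslant0$ if and only if the $\lambda$-chain is regular for every $\lambda\in(0,1)$.
\end{Lemma}
\begin{proof}
Let $p^0$ be the adjoint process of the zero control. By \eqref{dual}, system \eqref{H} is equivalent to $(\bR+\cK)u=-\bB^\top p^0$. If the operator is invertible, \eqref{H} is solvable for all $\xi$, and \eqref{equiv} applies.

Conversely, let the chain be regular. Given a control $v$, solve \eqref{H} with $\bff=\bB v$ and $\xi=g=g_0=0$. For $u=-\bR^{-1}\bB^\top p$ we have $\bB^\top p=\cK(u+v)$, so $(\bR+\cK)(u+v)=\bR v$. Thus $\bR+\cK$ is onto. In the symmetric case it is self-adjoint, hence invertible.

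Finally, $\bR+\cK\geqslant0$ if and only if the spectrum of $\bR^{-1/2}\cK\bR^{-1/2}$ avoids $(-\infty,-1)$. This says that $\lambda^{-1}\bR+\cK$ is invertible for all $\lambda\in(0,1)$. Replacing $\bR$ by $\lambda^{-1}\bR$ replaces $\bS$ by $\lambda\bS$.
\end{proof}

We return to the game and state the main result.

\begin{Theorem}\label{main}
Let Assumption \ref{A} hold, and let the correlations $\rho_{kj}$ be arbitrary. If \eqref{convex} fails, (PG) has no solution for any $\xi$. Condition \eqref{convex} holds when $Q,H,G\geqslant0$. In general, it holds if and only if the $\lambda$-chain with data $(A,B,C,H,R,\widehat Q,\widehat G)$, which has a single level, is regular for all $\lambda\in(0,1)$.

Assume \eqref{convex}, and form the chain \eqref{chain} from \eqref{gamedata}.

(i) Suppose the chain has a nonsingular solution on $[0,T]$. Then, for each $\xi$, the equilibria are in bijection with the solutions $\theta\in\R^{Nn}$ of \eqref{finite}, through
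\begin{equation}\label{ustar}
u^*=-\bR^{-1}\bB^\top(Y\psi+\chi).
\end{equation}
The terminal states admitting an equilibrium form a closed affine subspace of codimension $\dim\ker\Theta$.

(ii) Otherwise, these terminal states form a meagre affine subspace of infinite codimension.

(iii) Consequently, (PG) is solvable for every $\xi$ if and only if the chain is regular. In that case the equilibrium is unique.
\end{Theorem}
\begin{proof}
The criterion for \eqref{convex} is Lemma \ref{operator} with $l=n$, and Remark \ref{closure} applies with $m_0=0$. The rest follows from Theorem \ref{hamilton} and Propositions \ref{decouple} and \ref{necessity}.
\end{proof}

\begin{Remark}
The same proof covers coefficients that depend on $k$. The matrices $\bA,\bB,\bC,\bH,\bR$ are then block diagonal, row $k$ in \eqref{gamedata} uses the weights of agent $k$, and \eqref{convex} is required for each agent.
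\end{Remark}

Formula \eqref{ustar} does not require $Y$ to be invertible. We next give a condition under which it is, and derive the feedback form. Let $\mathcal G$ be the multiplier obtained from $\bG$ by \eqref{lift}.

\begin{Theorem}\label{feedback}
Let Assumption \ref{A} hold, let $H\geqslant0$, and let $\widetilde Q$, $\widetilde Q(I-\Gamma_1)$, $\widetilde G$, $\widetilde G(I-\Gamma_0)$ be monotone. Then, for all correlations and all $\xi$, (PG) has a unique solution. The multiplier $\Sigma=XY^{-1}$ is bounded, $\Lambda=(I+\Sigma^+\bH)^{-1}\Sigma^+$, and there is a bounded multiplier $\Pi$ such that
\begin{align}
\dot\Sigma-\bA\Sigma-\Sigma\bA^\top-\Sigma\cQ\Sigma+V&=0,\qquad\Sigma(T)=0,\label{Sigma}\\
\dot\Pi+\Pi\bA+\bA^\top\Pi-\Pi V\Pi+\cQ&=0,\qquad\Pi(0)=-\mathcal G.\label{Pi}
\end{align}
The equilibrium is
\begin{equation}\label{ufeed}
u^*=-\bR^{-1}\bB^\top(\Pi x^*+\zeta).
\end{equation}
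Here, with $L=(I+\Sigma^+\bH)^{-1}$ and $p=(I-\Pi\Sigma)^{-1}(\Pi\phi+\zeta)$, the processes $(\phi,\nu)$ and $\zeta$ are the unique solutions of
\begin{align}
d\phi&=\big[(\bA+\Sigma\cQ)\phi+\bC L\nu+\bff-\Sigma g\big]dt+\nu\,dW,\qquad\phi(T)=\xi,\label{phi}\\
d\zeta&=\big[(\Pi V-\bA^\top)\zeta-\Pi(\bC L\nu+\bff)+g\big]dt\notag\\
&\quad-\big[\bC^\top p+(\bH+\Pi^+)(L\nu-\Lambda\bC^\top p)\big]dW,\qquad\zeta(0)=g_0.\label{zeta}
\end{align}
\end{Theorem}
\begin{proof}
With $P=\mathbf 1\mathbf 1^\top/N$ we have $\bQ=P\otimes\widetilde Q(I-\Gamma_1)+(I-P)\otimes\widetilde Q$, and similarly for $\bG$. So $\bQ$ and $\bG$ are monotone. Hence $\widehat Q,\widehat G\geqslant0$, which gives \eqref{convex}, and all $\cQ_m,\mathcal G_m$ are monotone by Lemma \ref{chaos}. The rest of the proof uses only this monotonicity and $\bH\geqslant0$. By the Lax--Milgram theorem $\bR+\cK$ is invertible, so the chain is regular.

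Take $t>0$ and the solution \eqref{special} with $F=\cI_m^t(h)$. The BSDE estimate for $\bar x$ and It\^o's formula for $\ip{\bar x}{\bar p}$ give
$$|X_m(t)h|^2\leqslant c\,\E\int_t^T\ip{\bS\bar p}{\bar p}ds\leqslant c\,\E\ip{\bar x(t)}{\bar p(t)}=c\ip{X_m(t)h}{Y_m(t)h}.$$
The inequality between the outer terms extends to $t=0$ by continuity. It gives $|X_mh|\leqslant c|Y_mh|$. Since \eqref{frame} holds for any nonsingular solution, $Y^{-1}$ is bounded. Differentiating $XY^{-1}$ gives \eqref{Sigma}. From $\Lambda=\Sigma^+(I+\bH\Sigma^+)^{-1}$ we see that $L=I-\Lambda\bH$ is the inverse of $I+\Sigma^+\bH$, and that $\Lambda=L\Sigma^+$. Because $\bH,\bS\geqslant0$, the same inequality yields, in turn,
\begin{equation}\label{coco}
|Mh|^2\leqslant c\ip{Mh}{h}\qquad\text{for }M=\Sigma_m,\ \Lambda_m,\ V_m .
\end{equation}

Keep $V$ fixed, and let $(\widetilde X,\widetilde Y)$ solve the linear equations in \eqref{chain} with initial value $(I,-\mathcal G)$ at time $0$. Put $a=\widetilde X_mh$ and $b=\widetilde Y_mh$, so that $|a|+|b|\leqslant c|h|$. We have $\ip{a(0)}{b(0)}\leqslant0$ and $\frac d{dt}\ip ab\leqslant-\ip{V_mb}{b}$. By \eqref{coco}, $\int_0^t|V_mb|^2ds\leqslant-c\ip{a(t)}{b(t)}$. Solving the equation for $a$ backward from $t$, we obtain
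$$|h|^2\leqslant c\Big(|a(t)|^2+\int_0^t|V_mb|^2ds\Big)\leqslant c|a(t)|\,|h| .$$
Thus $\widetilde X^{-1}$ is bounded, $\Pi=\widetilde Y\widetilde X^{-1}$ solves \eqref{Pi}, and $-\Pi_m$ is monotone. With \eqref{coco} this gives $|\Sigma_mh|^2\leqslant c\ip{\Sigma_mh}{(I-\Pi_m\Sigma_m)h}$. So $|\Sigma_mh|$, and then $|h|$, is at most $c|(I-\Pi_m\Sigma_m)h|$. Hence $(I-\Pi\Sigma)^{-1}$ is bounded, and \eqref{phi} and \eqref{zeta} are uniquely solvable.

Finally, let $(x,z,p)$ solve \eqref{H}, and put $\phi=x-\Sigma p$ and $\zeta=p-\Pi x$. Then $(I-\Pi\Sigma)p=\Pi\phi+\zeta$. By Lemma \ref{chaos}(i), $\phi$ has diffusion coefficient $\nu=z+\Sigma^+(\bC^\top p+\bH z)$. Therefore $z=L\nu-\Lambda\bC^\top p$, and the drift of $x$ is $\bA x-Vp+\bC L\nu+\bff$. Substituting this and \eqref{Sigma}, \eqref{Pi} in Lemma \ref{chaos}(i) gives \eqref{phi} and \eqref{zeta}.
\end{proof}

\subsection{Comparison with the independent and large-population cases}

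For nonnegative weights and weak correlation, case (ii) of Theorem \ref{main} does not occur.

\begin{Proposition}\label{weak}
Let $Q,H,G\geqslant0$. There is $\bar\rho>0$, independent of $N$, such that case (i) of Theorem \ref{main} holds whenever $|\rho_{kj}|\leqslant\bar\rho$ for all $k\neq j$.
\end{Proposition}
\begin{proof}
The matrix $\bG$ does not enter \eqref{chain}. The matrix $\cQ_0$ enters only level $0$, which is linear and affects no other level. So we may replace them by $0$ and $I_N\otimes\widehat Q$. For $m\geqslant1$ and $\bar\rho\leqslant1$, the diagonal blocks of $\cQ_m$ are nonnegative and the other blocks have norm at most $c\bar\rho/N$. Also $\|x^v\|\leqslant c\|v\|$, with $c$ independent of $N$. Hence $\E\int_0^T\ip{(\bR+\cK)v}{v}dt\geqslant(\epsilon-c\bar\rho)\|v\|^2$. For small $\bar\rho$, Lemma \ref{operator} applies.
\end{proof}

Now let $d=1$ and $\rho_{kj}=\rho$ for $k\ne j$, with the convention $0^0=1$. Then $\cQ_m=P\otimes Q^a_m+(I-P)\otimes Q_m^b$ and $\bG=P\otimes G^a+(I-P)\otimes G^b$, where
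\begin{equation}\label{modes}
\begin{aligned}
Q_m^a&=\widetilde Q\Big(I-\frac{1+(N-1)\rho^m}N\Gamma_1\Big),\qquad&G^a&=\widetilde G(I-\Gamma_0),\\
Q_m^b&=\widetilde Q\Big(I-\frac{1-\rho^m}N\Gamma_1\Big),&G^b&=\widetilde G .
\end{aligned}
\end{equation}
An orthogonal change of coordinates in $\R^N$ splits $\Phi$ into one operator $\Phi^a_N$ for the average and $N-1$ copies of an operator $\Phi_N^b$ for the deviations. By Propositions \ref{decouple} and \ref{necessity}, the chain has a nonsingular solution exactly when the two chains of $n\times n$ matrices with weights \eqref{modes} do. In that case
$$\dim\ker\Theta=\dim\ker\Theta^a+(N-1)\dim\ker\Theta^b .$$

\begin{Remark}\label{independent}
In the setting of \cite{SS} we have $\rho=0$ and $Q,H,G\geqslant0$. By Proposition \ref{weak}, an equilibrium exists for all terminal states if and only if $\det\Theta^a\det\Theta^b\neq0$. Under the hypotheses of Theorem \ref{feedback}, the matrices $\Sigma_0^a,\Sigma_1^a,\Pi_0^a,\Pi_1^a$ are, up to misprints there, the matrices $K,\Sigma,M,\Pi$ of \cite{SS}. If the $\xi_k$ are the same functional of the respective noises, \eqref{ufeed} becomes the feedback law of \cite[Theorem 3.2]{SS}.
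\end{Remark}

The following is an analogue, for hidden common noise, of the asymptotic solvability studied by Huang and Zhou \cite{HZ}.

\begin{Proposition}
Let $d=1$, $\rho_{kj}=\rho\in[0,1]$ for $k\ne j$, and $Q,H,G\geqslant0$. The following are equivalent.

(i) The chain of $n\times n$ matrices with weights $Q(I-\rho^m\Gamma_1)$ and $G(I-\Gamma_0)$ is regular.

(ii) There are $N_0$ and $c$ such that, for all $N\geqslant N_0$ and all $\xi$, (PG) has a solution with $\|u^*\|^2\leqslant c(N+\|\xi\|^2)$.
\end{Proposition}
\begin{proof}
The weights \eqref{modes} converge at rate $1/N$, uniformly in $m$ and $t$. By the SDE estimate, $\Phi_N^a$ and $\Phi_N^b$ converge in norm to operators $\Phi^a_\infty$ and $\Phi^b_\infty$. The second has weights $Q,G\geqslant0$, so it is invertible by Lemma \ref{operator} and \eqref{equiv}. The first is invertible exactly when (i) holds.

Under (i), $\Phi^{-1}$ is therefore bounded uniformly for large $N$. The data $\bff,g,g_0$ have norm $O(\sqrt N)$, and (ii) follows from the SDE estimate. Under (ii), the equilibrium is unique and affine in $\xi$. Scaling $\xi$ shows that its linear part is bounded uniformly in $N$. By the BSDE estimate, so is $(\Phi_N^a)^{-1}$. Hence the norm limit $\Phi_\infty^a$ is invertible.
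\end{proof}

\section{Mean field social optima problem}

For the team problem, replace \eqref{gamedata} by
\begin{equation}\label{teamdata}
\begin{aligned}
\bQ&=P\otimes(I-\Gamma_1)^\top Q(I-\Gamma_1)+(I-P)\otimes Q,\quad&g&=\mathbf 1\otimes(I-\Gamma_1)^\top Q\eta_1,\\
\bG&=P\otimes(I-\Gamma_0)^\top G(I-\Gamma_0)+(I-P)\otimes G,&g_0&=\mathbf 1\otimes(I-\Gamma_0)^\top G\eta_0 .
\end{aligned}
\end{equation}

\begin{Theorem}\label{team}
Let Assumption \ref{A} hold, and let the correlations be arbitrary. The following are equivalent.

(i) (PS) is solvable for every $\xi$.

(ii) The $\lambda$-chain formed from \eqref{teamdata} is regular for every $\lambda\in(0,1]$.

(iii) $\mathcal J_{soc}$ is uniformly convex.

In this case the optimum is unique and is given by \eqref{ustar}. If $Q,H,G\geqslant0$, these statements hold for all $\Gamma_0,\Gamma_1$, and the optimum has the feedback form \eqref{ufeed}. Both formulas are taken with the data \eqref{teamdata}.
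\end{Theorem}
\begin{proof}
Summing \eqref{cost} over $k$ and using \eqref{mehler} and \eqref{dual}, we obtain
$$\mathcal J_{soc}(u+v)-\mathcal J_{soc}(u)=\E\int_0^T\Big(\ip{\bR u+\bB^\top p}{v}+\frac12\ip{(\bR+\cK)v}{v}\Big)dt .$$
So (i) holds exactly when $\bR+\cK\geqslant0$ and \eqref{H} is solvable for all $\xi$. Here $\cQ$ and $\bG$ are symmetric. By \eqref{equiv} and Lemma \ref{operator}, (i) is equivalent to (ii). By the same lemma, (ii) says that $\bR+\cK$ is nonnegative and invertible, which is (iii). Proposition \ref{decouple} gives the formula.

If $Q,H,G\geqslant0$, then $\bQ,\bG\geqslant0$, so $\cK\geqslant0$ and (iii) holds. The proof of Theorem \ref{feedback} then gives the feedback form.
\end{proof}

In \cite[Theorem 4.2]{SS} it is also assumed that $(I-\Gamma_1)^\top Q(I-\Gamma_1)\geqslant Q$ and $(I-\Gamma_0)^\top G(I-\Gamma_0)\geqslant G$. For scalar $Q>0$, this excludes every $\Gamma_1\in(0,2)$. Theorem \ref{team} covers these values.

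\section{Examples}

Let $n=d=r=1$, $A=C=H=G=f=\eta_1=0$ and $B=R=Q=1$. Let $\rho_{kj}=\rho\in[0,1)$ for $k\ne j$. A level with constant weight $q$ then has $Y(t)=\cosh(\sqrt q\,(T-t))$, which is a cosine when $q<0$. Also $D_m=Y_{m+1}$ and $\Theta=Y_0(0)$.

Take first $N=4$ and $\Gamma_1=2$. By \eqref{modes},
$$Q_m^a=\frac{1-3\rho^m}4,\qquad Q_m^b=\frac{1+\rho^m}4 .$$
For $\rho>0$ the levels are pairwise different. The $b$-chain is always regular. By Theorem \ref{main}, an equilibrium exists for all terminal states if and only if
\begin{equation}\label{example}
\cos(T/\sqrt2)\neq0\qquad\text{and}\qquad(3\rho-1)T^2<\pi^2 .
\end{equation}
Both ways of failing can be checked directly. Let $\bar x,\bar z$ be the averages of the blocks of $x,z$ in \eqref{H}.

\medskip\noindent
\emph{Independent noises.} Let $\rho=0$ and $\xi_k=1$. The mean $y=\E\bar x$ must satisfy $\ddot y=-y/2$, $\dot y(0)=0$ and $y(T)=1$. For $T=\pi/\sqrt2$ this is impossible. So there is no equilibrium, although all the assumptions of \cite[Theorem 3.2]{SS} hold. For $\pi/\sqrt2<T<3\pi/\sqrt2$, the Riccati solution $K(t)=\sqrt2\tan((T-t)/\sqrt2)$ of \cite{SS} blows up inside $[0,T]$. Nevertheless \eqref{example} holds, and \eqref{ustar} gives the unique equilibrium.

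\medskip\noindent
\emph{Correlated noises.} Let $\rho=2/3$ and $\xi_k=W_k(T)$. Then $Q_1^a=-1/4$, and the first-order kernel of $\bar x(T)$ is $\cos((T-s)/2)\,\E\bar z(s)$. It must equal $1$ for a.e.\ $s$. For $T\geqslant\pi$ this contradicts the square integrability of $\bar z$. Thus there is no equilibrium for any $T\geqslant\pi$, whereas with independent noises only a discrete set of horizons is exceptional.

\medskip\noindent
\emph{Asymmetric equilibria.} Finally take $N=2$, $\Gamma_1=4$, $\rho=0$, $T=\pi/2$ and $\xi=0$. Now $Q_0^b=-1$, so $\Theta^b=0$, while $\Theta^a\neq0$. The states $x_1=-x_2=a\cos t$, with controls $u_k=\dot x_k$, form an equilibrium for every $a\in\R$. Identical agents may therefore have different means, and the second determinant in Remark \ref{independent} cannot be omitted.

\section{Conclusion}

For backward LQ games and teams with constant noise correlations and a uniformly positive control weight, chains of matrix differential equations decide whether decentralized solutions exist for all terminal states. They also give the solutions. Three questions are left open: (i) to describe the exceptional terminal states that still admit an equilibrium in case (ii) of Theorem \ref{main}; (ii) to treat random coefficients, which do not preserve the chaos order; (iii) to treat singular control weights.

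\end{document}
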